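# LIMITS OF PROCESSING-POINT SELECTION FOR MULTIDIMENSIONAL ICA BY LEAST-SQUARES JOINT BLOCK DIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multidimensional independent component analysis (MICA) can be performed by whitening the data and jointly block diagonalizing Hessians of the logarithmic characteristic function at finitely many processing points. We ask how far the choice of these points can reduce the asymptotic error under the least-squares criterion. For every block size $m\ge2$ we construct irreducible sources for which every finite set of complex points, with any positive weights, gives an error exponentially large in the Fisher information, although a bounded error is attainable. For $m=1$ the opposite holds. If the sources are non-Gaussian with entire characteristic functions, suitable source-dependent complex points bring unweighted joint diagonalization arbitrarily close to the Cramér–Rao bound for prewhitened separation. Under a nondegeneracy condition, matrix weights extend this to all block sizes.

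## 1. INTRODUCTION

MICA [3] separates a mixture $X=AS$ into independent groups of signals, here of equal size $m$. Extending an ICA method of Yeredor [13], Theis [10] proposed the algorithm cfMICA. It whitens $X$, estimates Hessians of the logarithmic characteristic function at complex *processing points* near 0, and applies joint block diagonalization (JBD). His paper ends by noting that an optimal choice of the points is missing.

For $m=1$, Slapak and Yeredor improved the method by weighting with the inverse joint covariance of the off-diagonal Hessian entries [8] and by selecting the points from the data [9]. Polynomial sample bounds for random points are given in [6]. With optimal joint weights, estimators based on the empirical characteristic function can be made nearly efficient in regular parametric models [5]. Efficient separation by other means is known for ICA [4] and for Gaussian second-order models of MICA [7]. To our knowledge, the best error that the choice of points can achieve has not been determined for $m=1$, and no obstruction beyond Cramér–Rao bounds was known for $m\ge2$.

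In this work we study cfMICA with the usual least-squares JBD criterion, for sources with entire characteristic functions. We show that the choice of points can always bring it arbitrarily close to the bound for prewhitened separation of non-Gaussian blocks *if and only if $m=1$*. Section 3 gives the lower bound for $m\ge2$, which holds even if the points are chosen with full knowledge of the model. Section 4 derives the positive result from Liouville's theorem and repairs the algorithm for $m\ge2$. Section 5 shows that points near 0 do not suffice even for $m=1$.

All errors are asymptotic in the sample size, with an arbitrary but fixed number of points. The implementation in [10] approximates JBD by joint diagonalization followed by a permutation [1]. For $m\ge2$ we analyze the JBD criterion itself and not this shortcut.

## 2. MULTIDIMENSIONAL ICA

We write $\langle U,V\rangle=\operatorname{tr}(U^*V)$, $|U|^2=\langle U,U\rangle$ and $\|g\|^2=E|g|^2$. Real parts of matrices and operators are taken entrywise.

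Let $X=AS$ with $A\in\mathrm{Gl}(mn,\mathbb R)$ and $n\ge2$. The blocks $S_1,\dots,S_n\in\mathbb R^m$ of $S$ are independent and centered, with unit covariance. **Throughout, $M_r(\zeta)=E\exp(\zeta^\top S_r)$ is assumed finite on $\mathbb R^m$**, and hence entire. The characteristic function is $M_r(i\,\cdot)$, so complex arguments cover both conventions. Put
$$M(z)=\prod_rM_r(z_r),\qquad \mu_r=\nabla\log M_r,\qquad H_r=\nabla^2\log M_r .$$

A block is *irreducible* if no invertible linear image of it splits into two independent subvectors. It is *nondegenerate* if $\det(H_r-I)\not\equiv0$. For $m=1$, nondegenerate means non-Gaussian.

### 2.1 The algorithm

**Definition 2.1.** *A* design *consists of finitely many points $z_k\in\mathbb C^{mn}$ with $M(z_k)\ne0$, and Hermitian positive semidefinite block-diagonal weights $\Omega_k=\operatorname{diag}(\Omega_{k,1},\dots,\Omega_{k,n})$. It is* scalar *if $\Omega_k=\frac12w_kI$ with $w_k>0$.*

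Designs are written in source coordinates. With $Q=(AA^\top)^{-1/2}A$, the algorithm uses the points $Qz_k$ and weights $\hat\Omega_k=Q\Omega_kQ^\top$. It may also use data-dependent points and weights that converge to these in probability.

Given $N$ i.i.d. observations with sample covariance $\hat C_X$, let $\hat H_k$ be the empirical logarithmic Hessian of the whitened data at the $k$th point. Let $\operatorname{off}$ set the diagonal blocks of a matrix to zero. The algorithm minimizes
$$\sum_k\big|\hat\Omega_k^{1/2}\,O\operatorname{off}(O^\top\hat H_kO)\,O^\top\big|^2\tag{1}$$
over orthogonal $O$ and returns $\hat W=O^\top\hat C_X^{-1/2}$. For a scalar design, (1) is the usual criterion $\frac12\sum_kw_k|\operatorname{off}(O^\top\hat H_kO)|^2$. Equal weights give least-squares cfMICA.

### 2.2 Asymptotic error

Fix $r<s$ and evaluate $\mu_r,H_r,\mu_s,H_s$ at the corresponding blocks of $z_k$. For $m\times m$ matrices $U$ define
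$$\mathcal L_kU=H_rU-UH_s,\qquad \mathcal W_kU=\Omega_{k,r}U+U\Omega_{k,s}^\top .$$
Further, put
$$V_k=\frac{e^{z_k^\top S}}{M(z_k)}(S_r-\mu_r)(S_s-\mu_s)^\top-\tfrac12\big(H_rS_rS_s^\top+S_rS_s^\top H_s\big),$$
$$\mathcal M_{rs}=\sum_k\operatorname{Re}(\mathcal L_k^*\mathcal W_k\mathcal L_k),\qquad \psi_{rs}=-\mathcal M_{rs}^{-1}\sum_k\operatorname{Re}(\mathcal L_k^*\mathcal W_kV_k).\tag{2}$$
The design is *regular* if all $\mathcal M_{rs}$ are invertible. Only regular designs are considered below. For any other scalar design, the exact Hessians admit a curve of wrong block diagonalizers through the true one.

The following linearization is standard.

**Lemma 2.2.** *For a regular design, with probability tending to one, (1) has a unique local minimizer in a fixed neighborhood of $Q$, up to rotations within blocks. For this minimizer, $N|\operatorname{off}(\hat WA)|^2$ converges in law to a variable with mean*
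$$\mathcal R=\sum_{r<s}\Big(\frac{m^2}2+2\|\psi_{rs}\|^2\Big).\tag{3}$$

We call $\mathcal R$ the *risk* of the design.

*Proof.* Let $\hat C$ and $\hat M$ be the empirical covariance and transform of $S$. The matrix $\hat Q=\hat C_X^{-1/2}A\hat C^{1/2}$ is orthogonal and tends to $Q$. We have
$$\hat Q^\top\hat H_k\hat Q=\hat C^{-1/2}\,\nabla^2\log\hat M(\hat z_k)\,\hat C^{-1/2},\qquad \hat z_k\to z_k .$$
The second moments of $\sqrt N(\hat M-M)$ are bounded on compact sets. By Cauchy's formula, each of its derivatives is uniformly $O_P(1)$ on compact sets. Also $\operatorname{off}\nabla^2\log M\equiv0$. The delta method therefore shows that the $(r,s)$ block of $\hat Q^\top\hat H_k\hat Q$ is the sample mean of the centered variable $V_k$, up to $o_P(N^{-1/2})$.

Write $O=\hat Qe^K$, with $K$ antisymmetric and zero on the diagonal blocks. Near $K=0$, criterion (1) converges in $C^2$, in probability, to a function of the form $\sum_{r<s}\langle K_{rs},\mathcal M_{rs}K_{rs}\rangle+O(|K|^3)$. The gradient of (1) in $K_{rs}$ at 0 is the sample mean of $2\sum_k\operatorname{Re}(\mathcal L_k^*\mathcal W_kV_k)$, up to $o_P(N^{-1/2})$. This gives the unique local minimizer, and its block $K_{rs}$ is the sample mean of $\psi_{rs}$ to the same accuracy.

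Finally, $\hat WA=e^{-K}\hat C^{-1/2}$. Its $(r,s)$ and $(s,r)$ blocks have total squared norm $2|K_{rs}|^2+\frac12|\hat C_{rs}|^2+o_P(N^{-1})$. The central limit theorem gives (3). □

For a real square integrable function $\varphi$ of one block, put
$$P_\varphi(\zeta)=E[\varphi(S_r)e^{\zeta^\top S_r}]/M_r(\zeta).$$
By Fourier uniqueness, $P_\varphi$ determines $\varphi$.

**Remark 2.3.** *Let $U_0=\nabla P_\varphi(0)\nabla P_\chi(0)^\top$. Differentiation and independence give*
$$E[V_k\,\varphi(S_r)\chi(S_s)]=\nabla P_\varphi(z_{k,r})\nabla P_\chi(z_{k,s})^\top-\tfrac12(H_rU_0+U_0H_s).\tag{4}$$

### 2.3 The bound for prewhitened separation

The *score* of a block in direction $\xi\in\mathbb R^m$ is the function $\rho_\xi\in L^2$ with $P_{\rho_\xi}(\zeta)=\xi^\top\zeta$, if it exists. For a smooth positive density $p$ with finite Fisher information, it is $-\xi^\top\nabla\log p$.

The directions with a score form a subspace. Choose an orthonormal basis of this subspace that diagonalizes $\xi\mapsto\|\rho_\xi\|^2$, and complete it to an orthonormal basis of $\mathbb R^m$. Let $J_{r1},\dots,J_{rm}$ be the resulting Fisher informations, with the value $\infty$ for the added vectors. Since $E[\rho_\xi S_r]=\xi$, all are at least 1. Define
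$$\theta_{ra}=1-\frac2{J_{ra}+1},\qquad \mathcal B=\sum_{r<s}\ \sum_{a,b=1}^m\frac1{\theta_{ra}+\theta_{sb}}.\tag{5}$$

This is the Cramér–Rao bound with the sampling error of whitening included. For $m=1$, bounds of this kind go back to Cardoso [2]; see also [11, 12]. The inequality $\mathcal R\ge\mathcal B$, verified in section 4, is routine. Our question is whether $\mathcal B$ can be approached.

## 3. A LOWER BOUND FOR ALL PROCESSING POINTS

### 3.1 Exponential loss in every block size $m\ge2$

In this section, $c,C,R_0$ denote positive constants that depend only on $m$.

**Theorem 3.1 (Inefficiency of least-squares cfMICA).** *Let $m\ge2$ and $R\ge R_0$. There is a centered, irreducible, nondegenerate law on $\mathbb R^m$ with unit covariance, whose density is smooth and lies between $\frac13$ and $\frac32$ times a Gaussian density, with the following properties. If all $n\ge2$ blocks have this law, then*
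$$cR^2\le J_{ra}\le CR^2,\qquad \mathcal B\le\binom n2\Big(\frac{m^2}2+\frac C{R^2}\Big),$$
*whereas every regular scalar design satisfies*
$$\mathcal R\ge c\binom n2R^{-4}e^{2R^2}.$$

The bound does not depend on the number, position or weights of the points. By theorem 4.1 below, matrix weights bring the risk arbitrarily close to $\mathcal B$ for the same sources.

The idea is to build the Hessians from $2m$ directions, grouped in pairs. Up to exponentially small terms, the density oscillates only at combinations of the pair sums. The data thus determine these sums well and the individual directions poorly. We choose the directions so that no least-squares fit can cancel all the individual errors.

### 3.2 Proof

Put $f_1=-e_2$ and $f_a=e_a$ for $2\le a\le m$. Define
$$y_{2a-1}=e_1+f_a,\qquad y_{2a}=4e_1-2f_a\qquad(a=1,\dots,m).$$
These vectors are pairwise non-parallel, and the pair sums $5e_1-f_a$ form a basis of $\mathbb R^m$. Moreover,
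$$y_i^\top y_j\ge0,\qquad y_2^\top y_j>0,\qquad y_{2a-1}^\top y_{2a}=2.\tag{6}$$
For $x\in\mathbb C^{2m}$ let
$$D(x)=\sum_jx_jy_jy_j^\top,\qquad d_a(x)=x_{2a-1}y_{2a-1}-x_{2a}y_{2a}.$$

**Lemma 3.2.** *There are $v_1,\dots,v_m\in\mathbb R^m$ such that $B(x)=\sum_av_ad_a(x)^\top$ satisfies*
$$\operatorname{Re}\langle D(x),B(x)\rangle\ge c|D(x)|^2\qquad\text{for all }x\in\mathbb C^{2m}.$$

*Proof.* Take $v_a=-2e_1+5f_a$ for $a=1,2$. Let $D_0,B_0$ be the contributions of these two pairs to $D,B$. They are supported in the upper left $2\times2$ corner. On symmetric $2\times2$ matrices define
$$\mathcal TU=\frac16\begin{pmatrix}8U_{11}-20U_{22}&9U_{12}\\9U_{12}&35U_{22}-5U_{11}\end{pmatrix}.$$
For $\sigma=\pm1$, $y=(1,\sigma)^\top$ and $y'=(4,-2\sigma)^\top$, we find
$$\mathcal T(yy^\top)=\begin{pmatrix}-2&3\sigma/2\\3\sigma/2&5\end{pmatrix},\qquad \mathcal T(y'y'^\top)=\begin{pmatrix}8&-12\sigma\\-12\sigma&10\end{pmatrix}.$$
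These are the symmetric parts of $vy^\top$ and $-vy'^\top$ for $v=(-2,5\sigma)^\top$. Hence $\frac12(B_0+B_0^\top)=\mathcal TD_0$. The form
$$6\operatorname{Re}\langle U,\mathcal TU\rangle=8|U_{11}|^2-25\operatorname{Re}(\bar U_{11}U_{22})+35|U_{22}|^2+18|U_{12}|^2$$
is positive definite, because $25^2<4\cdot8\cdot35$. This proves the case $m=2$.

For $a\ge3$ take $v_a=\Lambda e_a$. Since $De_a=x_{2a-1}y_{2a-1}-2x_{2a}y_{2a}$,
$$\operatorname{Re}\langle D,e_ad_a^\top\rangle=2|x_{2a-1}|^2-6\operatorname{Re}(\bar x_{2a-1}x_{2a})+40|x_{2a}|^2,$$
which is positive definite too. With $\tilde x=(x_5,\dots,x_{2m})$ we get
$$\operatorname{Re}\langle D,B\rangle\ge c|D_0|^2-C|D_0||\tilde x|+c\Lambda|\tilde x|^2 ,$$
where $c,C$ do not depend on $\Lambda$. As $|D|\le|D_0|+C|\tilde x|$, a large $\Lambda$ gives the claim. □

Let $\omega_a=y_1+\dots+y_{2a}$ and $\omega_0=0$. For $j$ in the $a$th pair put
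$$\tau_j=\tfrac12y_j^\top(\omega_{a-1}+\omega_a)=y_j^\top\omega_{a-1}+\tfrac12|y_j|^2+1\ge2 .$$
Then $\sum_{j\le2a}\tau_j=\frac12|\omega_a|^2$. For $\alpha\in\{-1,0,1\}^{2m}$ put
$$y_\alpha=\sum_j\alpha_jy_j,\qquad q(\alpha)=\tfrac12|y_\alpha|^2-\sum_j\tau_j|\alpha_j| .$$

**Lemma 3.3.** *We have $q(\alpha)\le0$. If $\alpha_{2a-1}\ne\alpha_{2a}$ for some $a$, then $q(\alpha)\le-1$.*

*Proof.* Write $i\prec j$ if $i$ belongs to an earlier pair than $j$. Expanding the square gives
$$q(\alpha)=-\sum_a\big(|\alpha_{2a-1}|-|\alpha_{2a}|\big)^2-\sum_{i\prec j}(1-|\alpha_i|)|\alpha_j|\,y_i^\top y_j-2\sum_{i<j,\ \alpha_i\alpha_j=-1}y_i^\top y_j .$$
Both claims follow from (6). □

We can now define the source. Set
$$\varepsilon=\frac1{10m},\qquad \delta_j=\varepsilon e^{-R^2\tau_j},\qquad c_j=\frac{2\delta_jR^2}{1+2\delta_j},\qquad \Sigma=I+\sum_jc_jy_jy_j^\top .$$
Note that $c_j\le R^2e^{-2R^2}$. With $Z=\prod_j(1+2\delta_j)$, let
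$$M_0(\zeta)=Z^{-1}e^{\zeta^\top\Sigma\zeta/2}\prod_{j=1}^{2m}\big(1+2\delta_j\cos(Ry_j^\top\zeta)\big).\tag{7}$$
Put $\kappa_j(u)=\log(1+2\delta_j\cos Ru)$ and $x_j(\zeta)=\kappa_j''(y_j^\top\zeta)+c_j$. Then $x(0)=0$ and
$$\nabla^2\log M_0(\zeta)=I+D(x(\zeta)).\tag{8}$$

**Lemma 3.4.** *$M_0$ is the transform of a centered, irreducible, nondegenerate law with unit covariance. Its density and Fisher informations are as stated in theorem 3.1.*

*Proof.* Let $\gamma$ be the density of $N(0,\Sigma)$, and put
$$\nu_\alpha=R\Sigma^{-1}y_\alpha,\qquad b_\alpha=e^{R^2y_\alpha^\top\Sigma^{-1}y_\alpha/2}\prod_j\delta_j^{|\alpha_j|},\qquad t(u)=\sum_\alpha b_\alpha e^{i\nu_\alpha^\top u}.$$
The Gaussian integral gives
$$\int b_\alpha e^{i\nu_\alpha^\top u+\zeta^\top u}\gamma(u)\,du=e^{\zeta^\top\Sigma\zeta/2+iRy_\alpha^\top\zeta}\prod_j\delta_j^{|\alpha_j|}.\tag{9}$$
So $p=\gamma t/Z$ has transform $M_0$. As $\Sigma\succeq I$,
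$$0<b_\alpha=b_{-\alpha}\le\varepsilon^{\sum_j|\alpha_j|}e^{R^2q(\alpha)}.\tag{10}$$
Thus $t$ is real, and $|t-1|\le(1+2\varepsilon)^{2m}-1<\frac12$ by lemma 3.3. Also $1\le Z\le\frac32$. Hence $p$ is a probability density between $\gamma/3$ and $3\gamma/2$. It is even, and it has unit covariance by (8).

Suppose the law were reducible. Independent parts are uncorrelated, so a nontrivial orthogonal projection $\Pi$ would commute with all the Hessians (8). The functions $x_j$ have poles on hyperplanes with distinct normals, so they are linearly independent. Therefore $\Pi$ commutes with each $y_jy_j^\top$, and each $y_j$ lies in its range or its kernel. By (6), all lie in the same one as $y_2$. They span $\mathbb R^m$, a contradiction.

Next, $\kappa_j$ is even and $\kappa_j^{(4)}(0)=c_j(R^2-3c_j)>0$. So all $x_j(ue_1)$ are positive for small real $u\ne0$. Then $D(x(ue_1))$ is positive definite, which proves nondegeneracy.

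The score vector is $\rho(u)=\Sigma^{-1}u-\nabla t(u)/t(u)$, so $\|\rho\|\le CR$. For the lower bound, evaluate (7) at $iR\omega_a$. Bound the $j$th factor of the product from below by $\delta_je^{R^2y_j^\top\omega_a}$ if $j\le2a$, and by 1 otherwise. This gives
$$M_0(iR\omega_a)\ge Z^{-1}\varepsilon^{2a}e^{-R^2\omega_a^\top(\Sigma-I)\omega_a/2}\ge c .$$
For a block $S_r$ with this law, it follows that
$$\|\xi^\top\rho\|\ge\big|E[\xi^\top\rho(S_r)e^{iR\omega_a^\top S_r}]\big|=R|\xi^\top\omega_a|\,M_0(iR\omega_a).$$
The $\omega_a$ form a basis, so $\|\xi^\top\rho\|\ge cR|\xi|$. □

The next lemma provides exponentially small functions whose effect on the Hessians is not small.

**Lemma 3.5.** *For this law there are real functions $\varphi_1,\dots,\varphi_m$ with*
$$\nabla P_{\varphi_a}(\zeta)=d_a(x(\zeta)),\qquad \|\varphi_a\|\le CRe^{-R^2}.$$

*Proof.* Write $j=2a-1$ and $l=2a$, and define
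$$\varphi_a(u)=\frac1{t(u)}\sum_\alpha iR(\alpha_j-\alpha_l)b_\alpha e^{i\nu_\alpha^\top u}+(c_jy_j-c_ly_l)^\top\rho(u).$$
The terms $\pm\alpha$ are conjugate, so $\varphi_a$ is real. By (9),
$$P_{\varphi_a}(\zeta)=\kappa_j'(y_j^\top\zeta)-\kappa_l'(y_l^\top\zeta)+(c_jy_j-c_ly_l)^\top\zeta ,$$
which has the required gradient. Only indices with $\alpha_j\ne\alpha_l$ contribute to the sum. For these, (10) and lemma 3.3 give $b_\alpha\le e^{-R^2}$. The remaining term has norm at most $CR^3e^{-2R^2}$. □

*Proof of theorem 3.1.* The bound on $\mathcal B$ follows from lemma 3.4 and (5).

Fix a regular scalar design and $r<s$. Write $\psi=\psi_{rs}$ and $\mathcal M=\mathcal M_{rs}$. For a real matrix $U$ and a real $g\in L^2$, (2) gives
$$\Big|\sum_kw_k\operatorname{Re}\langle\mathcal L_kU,E[V_kg]\rangle\Big|=|\langle U,\mathcal M\,E[\psi g]\rangle|\le|U|\,\|\psi\|\,\|g\|\operatorname{tr}\mathcal M.\tag{11}$$

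Call a real function $F(x,x')$ on $\mathbb C^{2m}\times\mathbb C^{2m}$ *negligible* if
$$\Big|\sum_kw_kF\big(x(z_{k,r}),x(z_{k,s})\big)\Big|\le C_F\,R^2e^{-R^2}\|\psi\|\operatorname{tr}\mathcal M,$$
with $C_F$ independent of $R$, $n$ and the design. Negligible functions form a vector space. Below, $D,d_a,B$ are evaluated at $x$, and a prime denotes evaluation at $x'$. We write $D^\circ=D-\frac1m(\operatorname{tr}D)I$ for the traceless part.

By (8), $\mathcal L_kU=DU-UD'$. Take $g=\varphi_a(S_r)\rho_l(S_s)$, where $\rho_l$ is the $l$th component of $\rho$. Then $\|g\|\le CR^2e^{-R^2}$. Since $x(0)=0$, equation (4) gives $E[V_kg]=d_ae_l^\top$. Apply (11) with $U=\xi e_b^\top$, for all $b$ and $l$. We find that, for every fixed $\xi\in\mathbb R^m$, all entries of
$$\operatorname{Re}\big[(\xi^\top\bar Dd_a)\,I-(\xi^\top d_a)\,\bar D'\big]\tag{12}$$
are negligible. The choice $g=\rho_l(S_r)\varphi_a(S_s)$, $U=e_b\xi^\top$ gives the same statement with $x$ and $x'$ exchanged.

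First take the traceless part of (12). The two vectors of a pair are linearly independent, so $\xi^\top d_a$ can be made equal to either $x_{2a-1}$ or $x_{2a}$. Hence all entries of $\operatorname{Re}(x_j\overline{D'^\circ})$ are negligible, for every $j$. In particular,
$$\operatorname{Re}\langle D'^\circ,D^\circ\rangle\quad\text{and}\quad\operatorname{Re}\langle D'^\circ,B\rangle\quad\text{are negligible.}\tag{13}$$

Next take the trace of (12) with $\xi=v_a$, sum over $a$ and divide by $m$. The result is $\operatorname{Re}\langle D-D'+D'^\circ,B\rangle$. By (13), $\operatorname{Re}\langle D-D',B\rangle$ is negligible. Exchanging $x$ and $x'$ and adding, so is $\operatorname{Re}\langle D-D',B-B'\rangle$. Lemma 3.2, applied to $x-x'$, and the positivity of the weights now show that $|D-D'|^2$ is negligible.

The squared Frobenius norm of the operator $U\mapsto DU-UD'$ is
$$m|D|^2+m|D'|^2-2\operatorname{Re}\big(\overline{\operatorname{tr}D}\operatorname{tr}D'\big)=m|D-D'|^2+2m\operatorname{Re}\langle D'^\circ,D^\circ\rangle .$$
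It is therefore negligible. But its weighted sum over the design is $\operatorname{tr}\mathcal M>0$. Thus
$$1\le CR^2e^{-R^2}\|\psi\|,$$
and (3) completes the proof. □

## 4. ATTAINING THE BOUND WITH COMPLEX POINTS

### 4.1 The optimal risk

**Theorem 4.1 (Optimal designs).** *Let all blocks be nondegenerate with entire transforms. Their Fisher informations may be infinite.*

*(i) For every $m$, the infimum of $\mathcal R$ over regular designs with matrix weights is $\mathcal B$.*

*(ii) For $m=1$, the infimum over regular scalar designs with equal weights is already*
$$\mathcal B=\sum_{r<s}\frac1{\theta_{r1}+\theta_{s1}} .$$

The designs depend on the source laws, and placing the points in data coordinates uses $Q$ or a consistent estimate of it. In contrast to [5, 8], no weights couple different points, and part (ii) needs no weights at all.

### 4.2 Proof

Rotate each block into the basis of section 2.3. For a single block, dropping its index, put $\Theta=\operatorname{diag}(\theta_a)$ and define the random vector $u^\star$ by
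$$u^\star_a=\frac{S_a}2-\frac{\rho_{e_a}}{J_a+1}.$$
Terms with $J_a=\infty$ in the denominator are omitted, here and below. From $E[\rho_\xi S]=\xi$ we obtain
$$E[u^\star S^\top]=\tfrac12\Theta,\qquad E[u^\star\rho_\xi]=-\tfrac12\Theta\xi,\qquad \|u_a^\star\|^2=\tfrac14\theta_a(2-\theta_a).\tag{14}$$
For $\zeta\in\mathbb C^m$ with $M(\zeta)\ne0$, let
$$D_\zeta=H(\zeta)-I,\qquad \eta_\zeta=\frac{e^{\zeta^\top S}}{M(\zeta)}(S-\mu(\zeta))-\tfrac12(H(\zeta)+I)S .$$

**Lemma 4.2.** *For a nondegenerate block, $(u^\star,\Theta)$ is a limit of finite sums of pairs*
$$\big(\operatorname{Re}(D_\zeta^*\Omega\,\eta_\zeta),\ \operatorname{Re}(D_\zeta^*\Omega D_\zeta)\big),\qquad\Omega\succeq0,\tag{15}$$
*with the first components converging in $L^2$.*

*Proof.* The finite sums form a convex cone. Suppose $(u^\star,\Theta)$ is outside its closure. By the separation theorem there are a centered $\mathbb R^m$-valued $g\in L^2$ and a real symmetric matrix $\Gamma$ such that the functional
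$$\ell(u,T)=E[u^\top g]+\operatorname{tr}(T\Gamma)$$
is nonnegative on (15) and negative at $(u^\star,\Theta)$.

Wherever $M(\zeta)\ne0$ and $D_\zeta$ is invertible, put $F(\zeta)=D_\zeta^{-1}E[\eta_\zeta g^\top]$. For $\xi\in\mathbb C^m$, the choice $\Omega=(D_\zeta^{-1})^*\xi\xi^*D_\zeta^{-1}$ gives
$$\operatorname{Re}\,\xi^*(F(\zeta)+\Gamma)\xi\ge0.\tag{16}$$
Restrict $\xi^*F\xi$ to the complex line through any two such points. It is meromorphic, and its real part is bounded below outside a discrete set. So it has no poles, and it is constant by Liouville's theorem. Hence $F$ is a constant matrix. It is real, because $\det D_\zeta\neq0$ at some real $\zeta$.

Put $\beta=E[Sg^\top]$. The $b$th column of $E[\eta_\zeta g^\top]=D_\zeta F$ reads
$$\nabla P_{g_b}=H\big(\tfrac12\beta+F\big)e_b+\xi_b,\qquad \xi_b=\big(\tfrac12\beta-F\big)e_b .$$
Integrate, using $P_{g_b}(0)=0$ and $P_{S_a}=\mu_a$. We find that $\xi_b$ has a score and that
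$$g_b=S^\top\big(\tfrac12\beta+F\big)e_b+\rho_{\xi_b}.$$
Now (14) gives $E[u^\star g^\top]=\Theta F$. By (16),
$$\ell(u^\star,\Theta)=\sum_a\theta_a(F+\Gamma)_{aa}\ge0,$$
a contradiction. □

*Proof of theorem 4.1.* All $\theta_{ra}$ are positive. Indeed, $J_{ra}=1$ would force $\rho_{e_a}=S_{ra}$, and then $H_r-I$ would have a zero row.

Fix $r<s$ and $a,b$. Put
$$\sigma=\theta_{ra}+\theta_{sb},\qquad G_{ab}=u^\star_{ra}S_{sb}-S_{ra}u^\star_{sb}.$$
By (14), $\|G_{ab}\|^2=\sigma(2-\sigma)/4$.

We first prove $\mathcal R\ge\mathcal B$. Whenever the scores exist, (4) gives
$$E[V_k\,\rho_{e_a}(S_r)S_{sb}]=-\tfrac12\mathcal L_k(e_ae_b^\top),\qquad E[V_k\,S_{ra}\rho_{e_b}(S_s)]=\tfrac12\mathcal L_k(e_ae_b^\top).$$
By (2), the $(a,b)$ entry of $\psi_{rs}$ therefore satisfies
$$E[(\psi_{rs})_{ab}G_{ab}]=-\frac12\Big(\frac1{J_{ra}+1}+\frac1{J_{sb}+1}\Big)=-\frac{2-\sigma}4 .$$
The Cauchy–Schwarz inequality yields
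$$\|(\psi_{rs})_{ab}\|^2\ge\frac{2-\sigma}{4\sigma},\tag{17}$$
the case $\sigma=2$ being trivial. Substituting in (3) gives $\mathcal R\ge\mathcal B$.

For the converse, choose for each block $r$ a finite sum $(u_r,T_r)$ of pairs (15). Each summand defines a point with $\zeta$ in block $r$ and zeros elsewhere, and a weight with $\Omega$ in block $r$ and zeros elsewhere. This point contributes only to pairs of blocks that contain $r$.

For the pair $r<s$, a point in block $r$ has $\mathcal LU=D_\zeta U$ and $V=\eta_\zeta S_s^\top$. A point in block $s$ has $\mathcal LU=-UD_\zeta$ and $V=S_r\eta_\zeta^\top$. Summing in (2) gives
$$\mathcal M_{rs}U=T_rU+UT_s,\qquad \psi_{rs}=-\mathcal M_{rs}^{-1}\big(u_rS_s^\top-S_ru_s^\top\big).$$
By lemma 4.2 we can let $(u_r,T_r)\to(u_r^\star,\Theta_r)$ for all $r$. The designs are eventually regular, and $(\psi_{rs})_{ab}\to-G_{ab}/\sigma$ in $L^2$. This limit gives equality in (17), which proves (i).

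For $m=1$, each $\Omega$ is a number. Replace the corresponding weight by $\frac12\Omega I$, dropping points with $\Omega=0$. This does not change (2), since $\mathcal L=0$ for pairs not containing the block of the point. The risk is continuous in the points and weights, and invariant under a common scaling of the weights. We may therefore approximate by integer weights, and realize these by repeated, or distinct but nearby, points of weight one. This proves (ii). □

## 5. AN EXAMPLE FOR POINTS CLOSE TO ZERO

Liouville's theorem uses the whole complex plane, whereas [10] keeps the points near 0. The following example shows that theorem 4.1(ii) fails for real points, and for points in any fixed bounded set.

**Proposition 5.1.** *Let $m=1$ and $h>0$. Let every source have the law of $h(N_1-N_2)$, with $N_1,N_2$ independent Poisson variables of mean $\nu=1/(2h^2)$. Then $\mathcal B=\frac12\binom n2$, but every regular design with $|\operatorname{Im}z_{k,r}|\le\pi/(4h)$ for all $k,r$ has*
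$$\mathcal R\ge\binom n2\Big(\frac12+\frac1{h^2}\Big).$$

As $h\to0$, the strip widens without bound and the loss tends to infinity.

*Proof.* If a score existed, $|\zeta M_r(\zeta)|$ would be bounded on the imaginary axis. But $M_r$ is periodic there. So the Fisher information is infinite, which gives $\mathcal B$. The Hessian is $\lambda(\zeta)=\cosh h\zeta$.

The Charlier polynomial $C_2(j)=j(j-1)-2\nu j+\nu^2$ has mean zero and variance $2\nu^2$ under the Poisson law. Put
$$\varphi=h^3E[C_2(N_1)-C_2(N_2)\mid N_1-N_2].$$
Then $\|\varphi\|^2\le4\nu^2h^6=h^2$, and
$$P_\varphi(\zeta)=h^3\nu^2\big[(e^{h\zeta}-1)^2-(e^{-h\zeta}-1)^2\big],\qquad P_\varphi'=2\lambda^2-\lambda-1 .$$
In particular, $E[\varphi(S_r)S_r]=P_\varphi'(0)=0$. So $g=\varphi(S_r)S_s-S_r\varphi(S_s)$ has $\|g\|^2\le2h^2$. With $\lambda_r=\lambda(z_{k,r})$, equation (4) gives
$$E[V_kg]=(\lambda_r-\lambda_s)(1+2\lambda_r\lambda_s).$$

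On the strip, $|\arg\lambda|\le\pi/4$, so $\operatorname{Re}(1+2\lambda_r\lambda_s)\ge1$. By (2), $-E[\psi_{rs}g]$ is a weighted average of these real parts. Hence $\|\psi_{rs}\|^2\ge1/(2h^2)$, and (3) gives the claim. □

## 6. CONCLUSION

What the choice of processing points can achieve depends on the block size. For non-Gaussian scalar sources with entire transforms, complex points alone bring least-squares joint diagonalization arbitrarily close to the bound for prewhitened separation, provided they may lie far from 0. For every $m\ge2$ there are irreducible sources on which all points and all scalar weights lose a factor exponential in the Fisher information. The Hessians themselves carry enough information, since one weight matrix per point removes the loss.

We have not addressed how to learn nearly optimal designs from the data, designs that grow or degenerate with the sample size, or joint diagonalization followed by a permutation for $m\ge2$.

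## REFERENCES

[1] K. Abed-Meraim and A. Belouchrani. Algorithms for joint block diagonalization. In *Proc. EUSIPCO 2004*, pages 209–212, 2004.

[2] J.-F. Cardoso. On the performance of orthogonal source separation algorithms. In *Proc. EUSIPCO 1994*, 1994.

[3] J.-F. Cardoso. Multidimensional independent component analysis. In *Proc. ICASSP 1998*, 1998.

[4] A. Chen and P.J. Bickel. Efficient independent component analysis. *Annals of Statistics*, 34(6), 2006.

[5] A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. B*, 43(1), 1981.

[6] N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. In *Proc. STOC 2014*. arXiv:1306.5825.

[7] D. Lahat, J.-F. Cardoso, and H. Messer. Joint block diagonalization algorithms for optimal separation of multidimensional components. In *Proc. LVA/ICA 2012*, 2012.

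[8] A. Slapak and A. Yeredor. Weighting for more: Enhancing characteristic-function based ICA with asymptotically optimal weighting. *Signal Processing*, 91, 2011.

[9] A. Slapak and A. Yeredor. Charrelation matrix based ICA. In *Proc. LVA/ICA 2012*, 2012.

[10] F.J. Theis. Multidimensional independent component analysis using characteristic functions. In *Proc. EUSIPCO 2005*, 2005.

[11] P. Tichavský, Z. Koldovský, and E. Oja. Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis. *IEEE Trans. Signal Processing*, 54(4), 2006.

[12] T. Wei. A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm. arXiv:1408.0145, 2014.

[13] A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing*, 80(5):897–902, 2000.
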